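# THE CRITICAL INTEGRABILITY OF DENSITIES FOR DONSKER CLASSES WITH SMOOTH OR CONVEX BOUNDARIES

Claude

*Autonomous unpublished manuscript*

Let $P$ be a law on $\mathbb R^k$ with density $p$. Let $\mathcal C$ be a bounded class of sets whose boundaries, given as images of spheres or as graphs, have a fixed bound on their derivatives up to order $\alpha>k-1$. Put $q:=\alpha/(\alpha-k+1)$. We show that $\mathcal C$ is a Donsker class for $P$ whenever $p\in L^q$. If $p\notin L^q$, then for some rearrangement of $p$ the limiting Gaussian process is unbounded on $\mathcal C$. The same holds, with $q=2$, for the convex subsets of a bounded convex open set in the plane. For densities in $L^q$ the metric entropy integral may diverge, and the proof uses a stopping time argument instead.

*Key words and phrases.* Donsker classes, unbounded densities, differentiable boundaries, convex sets, rearrangements, metric entropy with inclusion.

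**1. Introduction.** Dudley (1978, Theorems 5.12 and 5.13) deduced two geometric central limit theorems from his criterion of metric entropy with inclusion. One, credited to Sun (1976), concerns sets in $\mathbb R^k$ with boundaries of smoothness $\alpha>k-1$. The other, due for the uniform law to Bolthausen (1978), concerns bounded classes of convex sets in the plane. The condition $\alpha>k-1$ cannot be relaxed, even for a uniform law (Dudley (1982)). Both theorems also assume a bounded density. This paper asks how large the density may be.

Hölder's inequality and the same entropy criterion handle densities in $L^{q'}$ for $q'>q:=\alpha/(\alpha-k+1)$. At the exponent $q$, each of infinitely many scales can contribute a term of order one to the usual estimates, and the entropy integral can be infinite. We will show that a single boundary cannot profit from all these scales together, and that $L^q$ is exactly the right condition on the size of the density. Abstract characterizations of Donsker classes are known (Giné and Zinn (1984), Talagrand (1987)), but they take the regularity of the Gaussian process as a hypothesis, and that is the main difficulty here. We know of no earlier result covering $L^q$ for these classes.

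Section 2 proves the basic Gaussian inequality for regions below graphs. Section 3 estimates a sum over the zeros of a differentiable map. Section 4 uses it to treat images of spheres, which may be singular and may cross themselves. Section 5 passes to empirical measures. Section 6 proves the converse and gives the example with infinite entropy integral.

Now for the definitions. Let $k\ge2$, $d:=k-1$ and $\alpha>d$. The $C^\alpha$ norm bounds the derivatives of orders up to $m:=\lceil\alpha\rceil-1$, together with the Hölder constants, for exponent $\alpha-m$, of those of order $m$. On the sphere $S^d$ we use a fixed finite atlas. For $f:S^d\to\mathbb R^k$, let $I(f)$ be the set of $z\notin\operatorname{range}f$ such that $f$ is not null-homotopic in $\mathbb R^k\setminus\{z\}$. Throughout, $\mathcal C$ is one of the following four classes, with $0<M<\infty$.

- $I(k,\alpha,M)$, the sets $I(f)$ with $\|f\|_{C^\alpha}\le M$.
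- $J(k,\alpha,M)$, the sets $I(f)\cup\operatorname{range}f$ for the same $f$.
- $R(k,\alpha,M)$, the class of Révész (1976). Its members are the subsets of the unit cube given by $f_i(\{x_j\}_{j\ne i})<x_i<g_i(\{x_j\}_{j\neq i})$, $i\le k$, with all $f_i,g_i$ of $C^\alpha$ norm at most $M$.
- $cnv(U)$, the open convex subsets of a nonempty bounded convex open $U\subset\mathbb R^2$. Here $k=\alpha=2$.

Fix a cube $\Omega$ including all members of $\mathcal C$, and write $\|p\|_q$ for the norm in $L^q(\Omega)$. Lebesgue measure is $|\cdot|$. Put
$$q:=\frac{\alpha}{\alpha-d},\qquad \beta:=\frac1{2q},\qquad \gamma:=\frac d{2\alpha},\qquad\text{so that}\quad \beta+\gamma=\tfrac12,\quad \gamma=(q-1)\beta .$$
The signs $\lesssim$, $\asymp$ and $O(\cdot)$ allow constants depending on $\mathcal C$ and $\Omega$, but not on the density.

Let $P_n$ be the empirical measure, $\nu_n:=n^{1/2}(P_n-P)$ and $d_P(A,B):=P(A\Delta B)$. We call $\mathcal C$ a *Donsker class* for $P$ iff it is totally bounded for $d_P$ and $\nu_n$ is asymptotically $d_P$-equicontinuous on $\mathcal C$ in outer probability, as in Dudley (1978, Theorem 1.2). Let $W$ be the centered Gaussian process with $EW(A)W(B)=P(A\cap B)$. The limit of $\nu_n$ is $G_P:=W-P(\cdot)W(\mathbb R^k)$. A *rearrangement* of $p$ is a density $\tilde p$ with $|\{\tilde p>t\}|=|\{p>t\}|$ for all $t>0$.

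(1.1). THEOREM. *Let $\mathcal C$ be one of the four classes above, and let $P$ be a law on $\mathbb R^k$ with density $p$.*

(a) *If $\|p\|_q<\infty$, then $\mathcal C$ is a Donsker class for $P$, and*
$$E^*\sup\nolimits_{A\in\mathcal C}|\nu_n(A)|\lesssim\|p\|_q^{1/2}\qquad\text{for all }n .$$

(b) *If $p\notin L^q(\mathbb R^k)$, then for the law $\tilde P$ of some rearrangement of $p$, $G_{\tilde P}$ is a.s. unbounded on $\mathcal C$.*

*Thus $\mathcal C$ is a Donsker class for every rearrangement of $p$ iff $p\in L^q(\mathbb R^k)$.*

Part (b) does not assert failure for $p$ itself, whose large values may lie where no boundary can use them.

For a finite class $\mathcal D$ let $S(\mathcal D):=E\max_{A\in\mathcal D}W(A)$. Sections 2 to 4 prove the following, in which $P$ need not have total mass 1.

(1.2). THEOREM. *If $P$ has a density $p\in L^q(\Omega)$, then $S(\mathcal D)\lesssim\|p\|_q^{1/2}$ for every finite $\mathcal D\subset\mathcal C$.*

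In those sections we take $p=0$ off $\Omega$ and put $d\mu:=p^q\,dz$. Hölder's inequality gives
$$P(A)^{1/2}\le|A|^\gamma\mu(A)^\beta.\tag{1.3}$$

We use two facts about finite centered Gaussian families (see Ledoux and Talagrand (1991), Chapter 3). By the *Sudakov–Fernique inequality*, enlarging all variances of increments does not decrease the expected maximum. By *concentration*, if all variances are at most $\sigma^2$, the maximum $Y$ satisfies $\Pr(|Y-EY|>t)\le2\exp(-t^2/2\sigma^2)$.

**2. Regions below graphs.** Write points of $\mathbb R^k$ as $(x,y)$, $x\in\mathbb R^d$. Cubes in $\mathbb R^d$ will be half-open, and "polynomial" will mean one of degree at most $D:=\lceil\alpha\rceil$.

DEFINITION. Given a cube $Q$ of side $r$, a number $h>0$ and a polynomial $\pi$, let
$$T(Q,h,\pi):=\{(x,y):x\in Q,\ |y-\pi(x)|\le2h\}.$$
Let $\mathcal G(Q,h,\pi)$ be the set of Borel functions $g$ on $Q$, with graph in this tube, for which there is a measure $\omega_g$ on $Q$ of mass at most 1 with the following property. On each subcube $R$, of side $s$, $g$ is uniformly within $h(s/r)^{\alpha-d}\omega_g(R)$ of some polynomial. Let $\operatorname{sub}g:=\{(x,y):x\in Q,\ y<g(x)\}$.

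Controlling local approximation by a measure is a device of Birman and Solomjak (1967). It lets us treat smooth and convex functions together. The stopping rule below is modeled on the corona decompositions of harmonic analysis (see David and Semmes (1993)).

(2.1). PROPOSITION. *There is a $K=K(d,\alpha)$ such that for every finite $\mathcal F\subset\mathcal G(Q,h,\pi)$, with $T:=T(Q,h,\pi)$,*
$$S(\{\operatorname{sub}g:g\in\mathcal F\})\le K(|Q|h)^\gamma\mu(T)^\beta .$$

PROOF. Let $K_N$ be the best constant for families of at most $N$ functions. It is finite by (1.3), since the sets differ only within $T$. We will show that
$$K_N\le(1-\varepsilon/2)K_N+C,\tag{2.2}$$
with $\varepsilon>0$ and $C$ depending only on $d$ and $\alpha$. This suffices.

Since $\gamma=(q-1)\beta$, the inequality is unchanged by translating or dilating $x$, by replacing $y$ with $(y-\pi(x))/h$, and by multiplying $p$ by a constant. So let $Q=[0,1)^d$, $h=1$, $\pi=0$, $p=0$ off $T$, and $\mu(T)=1$. We use $b$-adic cubes, each with $b^d$ children, for an integer $b$ to be chosen large.

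Call a cube $R$ of side $s$ *good for $g$* iff both

(i) each child $R'$ has $\omega_g(R')\le\frac54|R'|$ and $\mu(R'\times\mathbb R)\le\frac54|R'|$, and

(ii) $\mu\{(x,y):x\in R,\ |y-g(x)|\le s^\alpha\}\ge\frac34|R|$.

We first show that for $b$ large,
$$\text{if $R$ is good for both $g$ and $g'$, then}\quad\sup\nolimits_R|g-g'|\lesssim s^\alpha.\tag{2.3}$$
The two sets in (ii) have an intersection of $\mu$-measure at least $|R|/4$. So at least one fifth of the children contain a point where $|g-g'|\le2s^\alpha$. By (i), $g-g'$ is within $\frac52s^\alpha$ of a polynomial $\sigma$ on $R$. Let $L:=\sup_R|\sigma|$. Then $|\nabla\sigma|\lesssim L/s$, so $|\sigma|\le5s^\alpha+O(L/b)$ throughout those children.

The supremum of a polynomial on a cube is at most a constant times its supremum on any subset of relative measure $1/5$ (Brudnyi and Ganzburg (1973)). Hence $L\lesssim s^\alpha+L/b$, giving (2.3). Fix $b$ large enough for this, and so that $8b^{d-\alpha}\le1$.

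The *stopping cubes* of $g$ are the maximal cubes which are not good for $g$. Let $n_g(x)$ be the generation of the stopping cube containing $x$, or $+\infty$ if there is none. Define a Borel function by $g^*(x):=g(x)$, where $g$ is the first member of $\mathcal F$ maximizing $n_g(x)$.

If $n_g(x)=\infty$, then $g(x)=g^*(x)$ by (2.3). If $R$ is a stopping cube of $g$, of side $s$, then
$$|g-g^*|\le C_1s^\alpha\quad\text{on }R.\tag{2.4}$$
This is clear for $R=Q$. Otherwise, at each $x\in R$, the parent of $R$ is good both for $g$ and for the function defining $g^*(x)$, so (2.3) applies.

The convex function $\frac12+\gamma\eta+\beta\rho-\eta^\gamma\rho^\beta$ of $\eta,\rho\ge0$ is positive except at $(1,1)$. So for some $c_0\in(0,\frac12)$,
$$\eta^\gamma\rho^\beta\le\tfrac12+\gamma\eta+\beta\rho-c_0\,1\{\max(|\eta-1|,|\rho-1|)\ge\tfrac14\}.\tag{2.5}$$
Put $\varepsilon:=c_0b^{-d}$.

Let $R'$ be a child of a stopping cube $R$ of $g$, where $R$ has side $s$. Let $\eta$ be the least positive multiple of $\varepsilon$ with $\eta|R'|\ge\omega_g(R')$, and let $h':=\eta(s/b)^\alpha$. As $R=Q$ or its parent is good, we have $\eta\le2b^d$, so $4h'\le s^\alpha$.

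For each $R'$ and $\eta$ fix a maximal $h'$-separated set of polynomials, for the supremum norm on $R'$. It has a member $\pi'$ within $2h'$ of $g$. Then $g|_{R'}\in\mathcal G(R',h',\pi')$, with the measure $\omega_g/(\eta|R'|)$. Call $\tau:=(R',\eta,\pi')$ the *type* of $g$ on $R'$, and put $T_\tau:=T(R',h',\pi')$. This tube lies in the set in (ii). By (2.4), only boundedly many types occur on the children of any one $R$, as $g$ varies over $\mathcal F$.

Let $Y_\tau$ be the maximum, over the $g$ having type $\tau$, of
$$W(\operatorname{sub}g\cap(R'\times\mathbb R))-W(\operatorname{sub}g^*\cap(R'\times\mathbb R)).$$
By the definition of $K_N$,
$$EY_\tau\le K_N(|R'|h')^\gamma\mu(T_\tau)^\beta=K_N|R'|\,\eta^\gamma\big(\mu(T_\tau)/|R'|\big)^\beta .$$
For each $g$, $W(\operatorname{sub}g)-W(\operatorname{sub}g^*)$ is a.s. at most the sum of the $Y_\tau$ over the types of $g$. We bound the means and the fluctuations in this sum separately.

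For the means, fix $g$. On a child $R'$ of a stopping cube $R$, put $\rho:=\mu(R'\times\mathbb R)/|R'|$ if (i) fails for $R$, and $\rho:=\mu(T_\tau)/|R'|$ otherwise. In the first case some child has $\eta>\frac54$ or $\rho>\frac54$. In the second case (ii) fails, so some child has $\rho<\frac34$.

Let $v\le1$ be the total volume of the stopping cubes. Summing over all their children, we have $\sum|R'|\eta\le1+\varepsilon$ and $\sum|R'|\rho\le1$. Thus (2.5) gives
$$\sum EY_\tau\le K_N\big[v(\tfrac12-\varepsilon)+\gamma(1+\varepsilon)+\beta\big]\le(1-\varepsilon/2)K_N.\tag{2.6}$$

For the fluctuations, let $F_R:=\sum|Y_\tau-EY_\tau|$, summed over all types occurring on children of $R$. Put
$$U_R:=\{(x,y):x\in R,\ |y-g^*(x)|\le C_1s^\alpha\}.$$
By (2.4) and concentration, $EF_R^{2q}\lesssim P(U_R)^q$. By Hölder's inequality, the sum of $F_R$ over any disjoint family of cubes is at most
$$Z:=\Big(\sum\nolimits_{\text{all }R}F_R^{2q}|R|^{1-2q}\Big)^{\beta}.$$
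With $t:=s^\alpha$ we have $|R|^{-q}=t^{1-q}$, so Jensen's inequality gives
$$P(U_R)^q|R|^{1-2q}\le\int_R t^{1-q}\Big(\int_{|y-g^*(x)|\le C_1t}p(x,y)\,dy\Big)^qdx .$$
Sum over the cubes of each generation, and then over $t=1,b^{-\alpha},b^{-2\alpha},\dots$. For each $x$, Hardy's inequality bounds the sum of the integrands by a constant times $\int p(x,y)^q\,dy$. Hence $EZ\lesssim1$. With (2.6) this proves (2.2). □

(2.7). COROLLARY. *Theorem 1.2 holds for $R(k,\alpha,M)$ and $cnv(U)$.*

PROOF. Up to null sets, each member of $R(k,\alpha,M)$ is the intersection with the unit cube of $2k$ regions below graphs, taken in the $2k$ coordinate directions. By Taylor's theorem the functions belong to a class $\mathcal G(Q,h,0)$ with $h\lesssim1$, with $\omega_g$ normalized Lebesgue measure.

For a nonempty convex set, divide the supporting half-planes into four groups, with outer normals within $45^\circ$ of the four coordinate directions. Each group intersects in the region below a concave function $g$ with Lipschitz constant 1, bounded over a side of $\Omega$. On an interval $R$, $g$ is within $|R|\,|g''|(R)$ of its chord. So we may take $\omega_g:=|g''|/2$ and $h\lesssim1$. Adding the empty set to $\mathcal D$ is harmless by (1.3).

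In both cases the $d_P$-distance between two intersections is at most the sum of the distances between corresponding regions. Compare with a sum of independent copies of $W$, one for each direction, by the Sudakov–Fernique inequality, and apply (2.1). □

**3. Zeros of differentiable maps.** An image of a sphere can pass many times through the region where $p$ is large. The next lemma shows that it can do so only with small Jacobian. For $d=1$ it is akin to a lemma of Colombini, Jannelli and Spagnolo (1983). For $d\ge2$ we follow the method of Yomdin (1983).

We need two facts about semialgebraic sets defined by a bounded number of polynomials of bounded degree in a fixed dimension (Yomdin and Comte (2004), Chapter 4). They have boundedly many connected components. Also, if such a set lies in a ball of radius 2, any two points of one component are joined in the set by a piecewise smooth curve of bounded length.

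(3.1). LEMMA. *If $F:[0,1]^d\to\mathbb R^d$ has $\|F\|_{C^\alpha}\lesssim1$, then for every $z\in\mathbb R^d$,*
$$\sum\nolimits_{u:F(u)=z}|\det DF(u)|^{q-1}\lesssim1 .$$

PROOF. We may take $z=0$. Note that $q-1=d/(\alpha-d)$.

Let $d=1$, and let $u_1<u_2<\cdots$ be any finitely many zeros. By Rolle's theorem each of $F',\dots,F^{(m)}$ vanishes somewhere in $[u_i,u_{i+m}]$. Therefore $|F'(u_i)|\lesssim(u_{i+m}-u_i)^{\alpha-1}$. Raise this to the power $1/(\alpha-1)$ and sum. The last $m$ zeros contribute $O(1)$.

Let $d\ge2$. It is enough to show that, for $0<\lambda\lesssim 1$, there are $O(\lambda^{-d/(\alpha-1)})$ zeros with $|\det DF|\ge\lambda$. Indeed $d/(\alpha-1)<q-1$, so we can then sum over dyadic $\lambda$.

At such a zero the least singular value of $DF$ is at least some $\sigma\asymp\lambda$. Let $\delta>0$ be a small constant. Divide $[0,1]^d$ into $O(\sigma^{-d/(\alpha-1)})$ cubes on each of which $\|DF-D\pi\|\le\delta\sigma$ for a Taylor polynomial $\pi$. We bound the number of these zeros in one cube.

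Given $L$, any large enough finite subset of $\mathbb R^d$ contains points $u_0,\dots,u_L$ with
$$0<|u_{i+1}-u_0|\le|u_i-u_0|/2\qquad(1\le i<L).$$
To see this, pass repeatedly to a subset with at most a quarter of the diameter and a fixed fraction of the points. Take $u_0$ in the last subset, and $u_i$ farthest from $u_0$ in the $i$th.

If the $u_i$ are zeros as above, they lie in the semialgebraic set $\Sigma$ of all $u$ such that $D\pi(u)$ has least singular value at least $\sigma/2$ and
$$|\pi(u)-\pi(u_0)|\le\delta\sigma|u-u_0| .$$
For $L$ larger than a constant, two of $u_1,\dots,u_L$ lie in one component of $\Sigma$. Then for some $\rho>0$ a path in $\Sigma$ crosses the shell $\rho/2\le|u-u_0|\le\rho$.

Map the part of $\Sigma$ in this shell by
$$u\mapsto\big((u-u_0)/\rho,\ (\pi(u)-\pi(u_0))/(\delta\sigma\rho)\big).$$
The image is semialgebraic, of bounded complexity, and lies in a ball of radius 2. So the shell is crossed by a curve in $\Sigma$ whose image under $\pi$ has length at most $K\delta\sigma\rho$, with $K$ independent of $\delta$. But that length is at least $(\sigma/2)(\rho/2)$. This is a contradiction for $\delta<1/(4K)$. □

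**4. Sets bounded by images of spheres.** We now prove Theorem 1.2 for $I(k,\alpha,M)$. The range of $f$ is a null set, so the result for $J(k,\alpha,M)$ is the same.

Let $w_f(z)$ be the winding number of $f$ about $z$. By Hopf's theorem, $I(f)=\{w_f\ne0\}$. For any fixed direction and almost every $z$, $w_f(z)$ is the signed number of crossings of $f$ with the ray from $z$ in that direction. Thus if $f=f'$ outside a cap of $S^d$, then $w_f-w_{f'}$ is determined a.e. by the restrictions of $f$ and $f'$ to the cap. Let $\Lambda_f(u):=\det(Df(u)^TDf(u))^{1/2}$.

Put $a:=\min(1,\alpha-1)$ and $\kappa:=a/(D+2)$. At level $j$ write $r:=2^{-j}$ and $\lambda:=\lambda_j:=r^\kappa$. Then $r^a=o(\lambda)$ as $j\to\infty$. We start at a large fixed level $j_0$.

The ball of radius $M$ in $C^\alpha$ has an $r^\alpha$-net for the supremum norm with at most $\exp(O(r^{-d}))$ members (Kolmogorov and Tihomirov (1959)). Fix such a net inside the ball, and let $f_j$ be a member nearest to $f$. By interpolation, the derivatives of $f-f_j$ of order $l<\alpha$ are $O(r^{\alpha-l})$.

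Cover $S^d$ by $O(r^{-d})$ caps $Q$ of radius $r$ and center $u_Q$, with bounded overlap. Take a subordinate partition of unity $\{\varphi_Q\}$ with $l$th derivatives $O(r^{-l})$. Let $\chi_{j_0}:=1$ and
$$\chi_j:=\sum\{\varphi_Q:\Lambda_{f_j}(u_Q)\le\lambda_j\}\quad(j>j_0),\qquad e_j:=\chi_jf_j+(1-\chi_j)f .$$
So $e_j$ equals $f$ where the Jacobian is large, and equals the approximation $f_j$ where it is small. Put $v_{j_0}(f):=w_{f_{j_0}}$ and $v_j(f):=w_{e_j}-w_{e_{j-1}}$ for $j>j_0$. Since $e_j\to f$ uniformly,
$$w_f=\sum\nolimits_{j\ge j_0}v_j(f)\quad\text{a.e.}\tag{4.1}$$

For $j>j_0$, the pair $c_j(f):=(f_{j-1},f_j)$ takes at most $\exp(O(r^{-d}))$ values, and it determines $\chi_{j-1}$ and $\chi_j$. Call a cap of level $j$ *idle* if both these functions vanish on it, *frozen* if both equal 1 on it, and *transitional* otherwise.

The Jacobians of $f$, $f_{j-1}$ and $f_j$ at points $O(r)$ apart differ by $O(r^a)$. So within distance $O(r)$ of a cap that is not idle, $\Lambda_f\lesssim\lambda$. Within distance $O(r)$ of a transitional cap,
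$$\lambda/2\le\Lambda_f\lesssim\lambda.\tag{4.2}$$

(4.3). LEMMA. *For $j>j_0$, $v_j(f)$ vanishes a.e. outside a set, depending only on $c_j(f)$, of $P$-measure $O(\|p\|_q\,r^d\lambda^{1/\alpha})$.*

PROOF. Let $t:=r^\alpha$. The linear homotopy from $e_{j-1}$ to $e_j$ moves only points of caps that are not idle, and stays within $O(t)$ of $f_j$. On such a cap, in local coordinates, there is a fixed direction in which $f_j$ has derivative $O(\lambda^{1/d})$.

Cover the cap by $O((r/t)^d\lambda^{1/d})$ boxes, of length $t\lambda^{-1/d}\le r$ in that direction and $t$ in the others. Each box is mapped into a ball of radius $O(t)$. Summing over caps, the region swept by the homotopy lies in a set of volume $O(t\lambda^{1/d})$. Now apply (1.3). □

Number the caps of level $j$ as $Q_1,Q_2,\dots$, and let
$$e^{(i)}:=e_{j-1}+\sum\nolimits_{l\le i}\varphi_{Q_l}\,(e_j-e_{j-1}).$$
By the product rule these maps have $C^\alpha$ norm $O(1)$. They differ from $f_j$ by $O(r^\alpha)$, and their derivatives differ from $Df_j$ by $O(r^{\alpha-1})$.

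We have $v_j(f)=\sum_i(w_{e^{(i)}}-w_{e^{(i-1)}})$. The term of an idle cap is zero, and the term of a frozen cap depends only on $c_j(f)$. The remaining terms are described next.

(4.4). LEMMA. *Let $Q$ be transitional for a value $c$ of $c_j$. There are affine coordinates on $\mathbb R^k$, a sign, and a class $\mathcal G(R,h,\pi)$, depending only on $c$ and $Q$, such that whenever $c_j(f)=c$ the term of $Q$ equals*
$$\pm(1_{\operatorname{sub}g}-1_{\operatorname{sub}g'})\quad\text{a.e.,}\qquad g,g'\in\mathcal G(R,h,\pi).$$
*In the original coordinates, the tube $T_Q$ of this class has volume $O(\lambda r^{\alpha+d})$. Each of its points is within $O(r^\alpha)$ of $f(u)$ for some $u$ at distance $O(r)$ from $Q$.*

PROOF. Use projection on the tangent plane as a local coordinate $u$, with $u_Q=0$. Let $A:=Df_j(0)$, and let $\mathbf n$ be a unit normal to its range. The coordinates are $(x,y)\mapsto f_j(0)+Ax+y\mathbf n$. Their Jacobian is $\asymp\lambda$, and the least singular value of $A$ is $\gtrsim\lambda$.

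Let $e$ be $f$ or one of the $e^{(i)}$, and write $e=(X,Y)$ in these coordinates. For $|u|\lesssim r$,
$$X(u)=u+o(r),\qquad\|DX-\mathrm{Id}\|\lesssim r^a/\lambda=o(1),\qquad|DY|\lesssim r^a.\tag{4.5}$$
Thus, for $j_0$ large, $e$ parametrizes the graph of a function $g:=Y\circ X^{-1}$ over $R:=[-2r,2r)^d$, and $X(Q)\subset R$. Counting crossings in the direction $\mathbf n$ gives the stated form of the term of $Q$.

Take a subcube of $R$ of side $s$, with center $X(u_1)$. Let $(\tilde X,\tilde Y)$ be the Taylor polynomial of $e$ at $u_1$ of degree $m$. Within distance $O(s)$ of $u_1$ it satisfies the derivative bounds in (4.5), and
$$|X-\tilde X|\lesssim s^\alpha/\lambda=o(s),\qquad|Y-\tilde Y|\lesssim s^\alpha .$$
The function $\tilde g:=\tilde Y\circ\tilde X^{-1}$ has gradient $O(r^a)$. So on the subcube,
$$|g-\tilde g|\lesssim s^\alpha(1+r^a/\lambda)\lesssim s^\alpha .$$

All derivatives of $\tilde X$ are $O(1/\lambda)$ and those of $\tilde Y$ are $O(1)$. Hence the derivatives of $\tilde g$ of order $D+1$ are $O(\lambda^{-D})$. So $\tilde g$ is within $O(\lambda^{-D}s^{D+1})$ of a polynomial. This is $O(s^\alpha)$, because $\lambda^{-D}r\le1$.

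Now repeat the argument on all of $R$, using the Taylor polynomial of $f_j$ at $0$. It shows that all the functions $g$ are within $O(r^\alpha)$ of a single polynomial $\pi$. So they belong to $\mathcal G(R,h,\pi)$ for some $h\asymp r^\alpha$, with $\omega_g$ normalized Lebesgue measure. The last assertion follows by taking $e=f$. □

(4.6). LEMMA. *For each $f$, summing over all levels $j>j_0$ and all transitional caps,*
$$\sum|T_Q|^\gamma\mu(T_Q)^\beta\lesssim\|p\|_q^{1/2}.$$

PROOF. By (4.2), a point $u$ lies within $O(r)$ of only boundedly many transitional caps, of all levels together. In particular $\sum r^d\lesssim1$. We have $|T_Q|^\gamma\lesssim(r^d)^{1-\beta}(\lambda^{q-1})^\beta$. So by Hölder's inequality it is enough to show that
$$\sum\lambda^{q-1}1_{T_Q}(z)\lesssim1\quad\text{for every }z .$$

Let $z\in T_Q$, and take $u_1$ near $Q$ with $|f(u_1)-z|\lesssim r^\alpha$. By the Cauchy–Binet formula, for one of the $k$ coordinate projections $\Pi$ onto $\mathbb R^d$, the map $F:=\Pi f$ has $|\det DF(u_1)|\gtrsim\lambda$. On the cap of radius $r$ about $u_1$, $DF$ varies by $o(\lambda)$. So the image of that cap includes a ball about $F(u_1)$ of radius $\gtrsim\lambda r$, while $r^\alpha=o(\lambda r)$.

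Thus $F(u)=\Pi z$ for some $u$ within $O(r)$ of $Q$, with $|\det DF(u)|\gtrsim\lambda$. Each pair $(\Pi,u)$ arises from boundedly many caps. Apply Lemma 3.1 in each chart. □

PROOF OF THEOREM 1.2 FOR $I(k,\alpha,M)$. Let $f$ range over a finite set. Take independent Gaussian noises $W_j$ on $\mathbb R^k\times\mathbb Z$, for the product of $P$ and counting measure. For an integer-valued function $v$ let
$$V_j(v):=W_j\{(z,l):v(z)=l\ne0\}.$$
The variance of $V_j(v)-V_j(v')$ lies between $P(v\ne v')$ and $2P(v\ne v')$. By (4.1) and the Sudakov–Fernique inequality,
$$E\max\nolimits_fW(I(f))\le E\max\nolimits_f\sum\nolimits_jV_j(v_j(f)).$$
The term $j=j_0$ ranges over boundedly many functions, and contributes $O(\|p\|_q^{1/2})$.

For $j>j_0$ let $Y_{jc}:=\max\{V_j(v_j(f)):c_j(f)=c\}$. By (4.3), concentration, and the bound on the number of values $c$,
$$E\max\nolimits_c|Y_{jc}-EY_{jc}|\lesssim\big(r^{-d}\,\|p\|_q\,r^d\lambda^{1/\alpha}\big)^{1/2}=\|p\|_q^{1/2}\lambda_j^{1/(2\alpha)} .$$
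This is summable in $j$. It remains to bound $\sum_jEY_{j,c_j(f)}$ for each $f$.

If $c_j(f)=c_j(f')=c$, then $P(v_j(f)\ne v_j(f'))$ is at most the sum of the $d_P$-distances between the corresponding regions in (4.4). Compare with a sum of independent copies of $W$, two for each transitional cap, and apply (2.1). The quantity $|T|^\gamma\mu(T)^\beta$ is unchanged when $P$ and $T$ are transported by an affine map. Hence
$$EY_{jc}\lesssim\sum\nolimits_{Q\text{ transitional}}|T_Q|^\gamma\mu(T_Q)^\beta ,$$
and (4.6) finishes the proof. □

**5. Empirical measures.** A *bracket* is a class $\{A:A_1\subset A\subset A_2\}$, and its *gap* is $A_2\setminus A_1$. For $0<t\le1$,

(5.1) $\mathcal C$ is covered by $\exp(O(t^{-d/\alpha}))$ brackets, with gaps in $\Omega$ of volume $O(t)$.

For the smooth classes this follows from the nets of Section 4 and their analogues on a cube, as in the proof of Theorem 5.12 of Dudley (1978). For convex sets it follows from the bound $\exp(O(t^{-1/2}))$ on $t$-nets in the Hausdorff metric (Bronštein (1976)).

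Let $\psi(\delta)$ be the supremum, over finite subclasses of $\mathcal C$, of
$$E\max\{W(A)-W(B):d_P(A,B)\le\delta\}.$$
The next lemma is a form of the Gaussian comparison argument of Giné and Zinn (1984).

(5.2). LEMMA. *Let $H\ge1$. If $\mathcal C$ is covered by at most $e^H$ brackets with gaps of probability at most $H/n$, then*
$$E^*\sup\{|\nu_n(A)-\nu_n(B)|:d_P(A,B)\le\delta\}\lesssim\psi(\delta+2H/n)+Hn^{-1/2}.$$

PROOF. Choose a representative of $\mathcal C$ in each bracket that meets $\mathcal C$. Let $\Phi$ be the set of differences $\phi=1_A-1_B$ of representatives with $d_P(A,B)\le\delta+2H/n$. Let $\Gamma$ range over the gaps and the sets $\{\phi\ne\phi'\}$, at most $2e^{4H}$ sets in all. Since $E\exp(nP_n(\Gamma)-2nP(\Gamma))\le1$, the variable
$$Z:=\max\nolimits_\Gamma\,(nP_n(\Gamma)-2nP(\Gamma))^+$$
has $EZ\lesssim H$. Replacing a set by its representative changes $\nu_n$ by at most $n^{-1/2}(3H+Z)$.

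By symmetrization, with independent standard normal $\xi_i$,
$$E\max\nolimits_\Phi\int\phi\,d\nu_n\lesssim E\max\nolimits_\Phi n^{-1/2}\sum\nolimits_{i\le n}\xi_i\phi(X_i).$$
Given the sample $X_1,\dots,X_n$, the last process has increment variances
$$\int(\phi-\phi')^2dP_n\le8\int(\phi-\phi')^2dP+4Z/n .$$
Compare it with $8^{1/2}(W(A)-W(B))+(2Z/n)^{1/2}\xi_\phi$, where the $\xi_\phi$ are further independent standard normal variables. The expected maximum of this process is $O(\psi(\delta+2H/n)+(ZH/n)^{1/2})$. Take expectations. □

PROOF OF THEOREM 1.1(a). For any $L>0$, $W$ is in law the sum of independent noises for the densities $\min(p,L)$ and $(p-L)^+$. The first has a finite entropy integral by (5.1), since $\alpha>d$. So its expected modulus of continuity tends to 0 (Dudley (1967)). Applying Theorem 1.2 to the second,
$$\limsup\nolimits_{\delta\downarrow0}\psi(\delta)\lesssim\|(p-L)^+\|_q^{1/2}.$$
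Letting $L\to\infty$ shows that $\psi(\delta)\to0$. Also $\psi\lesssim\|p\|_q^{1/2}$ everywhere.

By (5.1) and (1.3), for $H$ larger than a constant there is a cover by at most $e^H$ brackets with gaps of probability $O(\theta(H)/H)$. Here $\theta(H)$ is the largest $L^q$ norm of $p$ on a gap. So $\theta(H)\le\|p\|_q$ and $\theta(H)\to0$ as $H\to\infty$. In particular $\mathcal C$ is totally bounded.

For any $\varepsilon>0$, Lemma 5.2 applies with $H=\varepsilon n^{1/2}$ once $n$ is large. This gives asymptotic equicontinuity.

If $n\|p\|_q\ge1$, the lemma applies with $\delta=1$ and $H$ a large constant times $(n\|p\|_q)^{1/2}$. Together with $E|\nu_n(A)|\le P(\Omega)^{1/2}$ for one fixed $A$, this gives the stated inequality. If $n\|p\|_q<1$, the expected supremum is at most $2n^{1/2}P(\Omega)\lesssim\|p\|_q^{1/2}$. □

Because the inequality holds for every $n$, it can be summed over a partition, as in van der Vaart (1996).

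(5.3). COROLLARY. *If a law $P$ on $\mathbb R^2$ has a density with $\int(1+|z|)^{2+\delta}p(z)^2dz<\infty$ for some $\delta>0$, then the class of all open convex sets is a Donsker class for $P$.*

PROOF. By dilation, Theorem 1.1(a) gives
$$E^*\sup\nolimits_{cnv(U)}|\nu_n|\le K\Big(|U|\int_Up^2\Big)^{1/4}$$
for all open squares $U$, with an absolute constant $K$. Partition the plane, up to a null set, into squares $U_i$ on which $1+|z|$ is comparable to the side, with boundedly many of each side $2^j$, $j\ge0$.

The bound for a square of side $2^j$ is $O(2^{-j\delta/4})$, with a constant depending on $P$. So the tail of the series $\nu_n(A)=\sum_i\nu_n(A\cap U_i)$ has small expected supremum, uniformly in $n$. Each partial sum is asymptotically equicontinuous. Total boundedness follows from that of each $cnv(U_i)$. □

**6. Rearrangements and metric entropy.** We use the familiar method of independent bumps on a boundary, as in Dudley (1982), but with different scales on different parts of the boundary.

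Each of our classes has the following property. There are a cube $Q_0\subset\mathbb R^d$, a smooth function $g_0$ on it, a set $A_0$ and a $\delta>0$ as follows. For every smooth $g\ge0$ supported inside $Q_0$ with $\|g\|_{C^\alpha}\le\delta$, some member of $\mathcal C$ is a.e. the disjoint union of $A_0$ and
$$A(g):=\{(x,y):x\in Q_0,\ 0<y-g_0(x)<g(x)\}.$$
For $R(k,\alpha,M)$, take $A_0$ to be a small cube at the origin and perturb its top face. For the other classes, take a small ball and perturb it near its top. For a disk in $U$, a perturbation small in $C^2$ preserves convexity.

Fix a nonzero smooth function $\zeta$ with $0\le\zeta\le1$, supported inside the unit cube. For a subcube $R$ of $Q_0$ with corner $x_R$ and side $s$, let $g_R(x):=s^\alpha\zeta((x-x_R)/s)$. Multiplying $\zeta$ by a small constant, we may assume that every finite sum of $g_R$ over disjoint cubes has $C^\alpha$ norm at most $\delta$.

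PROOF OF THEOREM 1.1(b). For $j\ge1$ let $E_j:=\{2^j\le p<2^{j+1}\}$, $m_j:=|E_j|\le2^{-j}$ and $b_j:=2^{jq}m_j$. Then $\sum b_j=\infty$. By the converse of Hölder's inequality there are $\theta_j\ge0$ with
$$\sum\theta_j<\infty,\qquad\sum\theta_j^{1-\beta}b_j^\beta=\infty .$$
Increasing the $\theta_j$, we may assume that $\theta_j\ge m_j^{d/(\alpha+d)}$. Discard the $j$ with $m_j=0$. Also discard finitely many others, so that $\sum\theta_j\le|Q_0|$.

Let $s_j$ be the largest side of a dyadic subcube of $Q_0$ not exceeding $(m_j/\theta_j)^{1/\alpha}$. Since $(m_j/\theta_j)^{d/\alpha}\le\theta_j$, we have $s_j\asymp(m_j/\theta_j)^{1/\alpha}$ and $s_j^d\le\theta_j$. Choose $N_j:=\lfloor\theta_j/s_j^d\rfloor$ dyadic subcubes of side $s_j$, for every $j$, all disjoint. This can be done by placing them in order of decreasing size.

The sets $A(g_R)$ for the cubes with index $j$ have total volume at most $N_js_j^{\alpha+d}\le m_j$. So there is a measure-preserving bijection of $\mathbb R^k$, modulo null sets, taking their union into $E_j$ for each $j$. Composing $p$ with it gives a rearrangement $\tilde p$ which is at least $2^j$ on these sets. Then
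$$\sum\nolimits_R\tilde P(A(g_R))^{1/2}\gtrsim\sum\nolimits_jN_j\big(2^js_j^{\alpha+d}\big)^{1/2}\gtrsim\sum\nolimits_j\theta_j^{1-\beta}b_j^\beta=\infty .$$

For $\tilde P$, the variables $W(A(g_R))$ are independent, so the sum of their positive parts diverges a.s. Since any finite set of bumps may be added to $A_0$, $W$ is a.s. unbounded on a countable subclass of $\mathcal C$. So is $G_{\tilde P}$. The limit process of a Donsker class is bounded, which gives the last sentence of Theorem 1.1. □

Finally we show that part (a) is not a consequence of the entropy criterion. Let $N(\varepsilon)$ be the least number of $d_P$-balls of radius $\varepsilon$ covering $\mathcal C$.

(6.1). PROPOSITION. *For each of the four classes there is a law with a density in $L^q$ such that*
$$\int_0^1(\log N(x^2))^{1/2}dx=\infty .$$
*The corresponding integral for entropy with inclusion is therefore also infinite.*

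PROOF. With $t:=y-g_0(x)$, let $p$ be proportional to $t^{-1/q}|\log t|^{-2/q}$ for $x\in Q_0$ and $0<t<\frac12$, and zero elsewhere. Then $p\in L^q$.

Divide $Q_0$ into cubes $R$ of small side $s$. Each $A(g_R)$ has probability $\gtrsim s^{2d}|\log s|^{-2/q}$. For some $c>0$ there are $\exp(cs^{-d})$ collections of these cubes, any two differing in at least a quarter of all the cubes. The corresponding members of $\mathcal C$ are at mutual distances $\gtrsim s^d|\log s|^{-2/q}$. Hence
$$\log N(\varepsilon)\gtrsim\varepsilon^{-1}|\log\varepsilon|^{-2/q}$$
for small $\varepsilon$. The integral diverges because $q>1$. □
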